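# HOW CLOSE DOES THE MULTIVARIATE KERNEL MODE ESTIMATOR COME TO THE MODE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The law of the iterated logarithm says how far the kernel mode estimator $\theta_n$ strays from the mode $\theta$ of a density on $\mathbb R^d$. We ask how close it comes. When the Hessian at $\theta$ has corank at most two, we answer by an integral test in every dimension. The test depends on the shape of the mode only through this corank, and the estimator beats the nondegenerate convergence rate infinitely often. When the corank is at least three, it does so only finitely often. For a nondegenerate mode, we also find the speed at which the points of the limit ellipsoid are approached.

**Mathematics Subject Classification.** 62G05, 62G20, 60F15.

*Keywords and phrases:* Mode, kernel estimator, lower classes, integral test, degenerate Hessian, recurrence.

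## 1. Introduction

Consider independent observations $X_1,X_2,\dots$ from a density $f$ on $\mathbb R^d$ which attains its maximum at a single point $\theta$. Given a kernel $K$ and bandwidths $h_n$, the kernel mode estimator $\theta_n$ is a measurable maximizer of
$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$
It was introduced by Parzen [11], and its weak convergence was studied by Eddy [7] and Romano [13], among others. Write $\ln_2=\ln\ln$, $\ln_3=\ln\ln\ln$, and
$$\sigma_n=(nh_n^{d+2})^{-1/2},\quad \Lambda_n=\sqrt{2\ln_2n},\quad H=-D^2f(\theta),\quad \Gamma=f(\theta)\int\nabla K\,\nabla K^t .$$
For invertible $H$ and negligible bias, Mokkadem and Pelletier [9], using a theorem of Arcones [1], proved that the almost sure limit set of
$$Y_n=\frac{\theta_n-\theta}{\sigma_n\Lambda_n}$$
is the unit ball of the norm $\|\nu\|_*=|\Gamma^{-1/2}H\nu|$. A version for semirecursive estimators is given in [10]. For $d=1$, the slower rates that prevail when $H=0$ are also found in [9]. The degenerate multivariate case is left open there, and again in [15].

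These results describe the largest values of the error. But the limit set of $\|Y_n\|_*$ is $[0,1]$, and its other endpoint seems not to have been examined. *How small does the error become, infinitely often, along a single sequence of observations?*

For random walks and Brownian motion, the corresponding question was answered by Chung and Erdős [3], Dvoretzky and Erdős [6] and Spitzer [14]. The speed of approach to a given point of a limit set was studied, for Strassen's theorem, by Csáki [4]. These results do not transfer to $\theta_n$. The sequence $\nabla f_n(\theta)$ is not a rescaled random walk, because all its summands change with the bandwidth. Moreover, when $H$ is singular, $\theta_n-\theta$ is not asymptotically linear in $\nabla f_n(\theta)$.

Both differences affect the answer. For a nondegenerate mode in dimension one, a random walk with $nh_n$ effective steps would suggest a closest approach of order $\sigma_n/(nh_n)$, up to logarithms. The true order is $\sigma_n/n$. For instance, with $h_n=n^{-1/7}$ the typical error is $n^{-2/7}$, and the error is infinitely often below $n^{-9/7}$. The extra factor $h_n$ comes from the slow change of the bandwidth, and it can be lost by passing to an asymptotically equivalent bandwidth.

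For a degenerate mode, our tests give a dichotomy reminiscent of Pólya's theorem. Almost surely,
$$\liminf_{n\to\infty}\frac{|\theta_n-\theta|}{\sigma_n}=\begin{cases}0&\text{if }\dim\ker H\le2,\\ \infty&\text{if }\dim\ker H\ge3.\end{cases}$$
No homogeneity, concavity or analyticity of $f$ is required. At a planar mode with $H=0$, the closest approach is of order $n^{-1/2}$ up to logarithms, for all the kernels, bandwidths and orders of flatness that we allow.

Section 2 contains the precise statements, and Section 3 their proofs.

## 2. Assumptions and results

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm. A dot denotes the derivative with respect to $\ln t$, so that $\dot u_t=t\,du_t/dt$. Let $\kappa=\dim\ker H$. The following assumptions are in force throughout.

**(A1)** $K$ is of class $C^3$, has compact support and integrates to one. For some integer $q\ge2$, all its moments of total order $1,\dots,q-1$ vanish.

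**(A2)** $f$ is uniformly continuous, has the unique mode $\theta$, and is of class $C^{q+1}$ near $\theta$.

**(A3)** For some $p\ge2$ and $c>0$, $f(\theta)-f(x)\ge c|x-\theta|^p$ near $\theta$.

**(A4)** $(h_n)$ is the restriction to the integers of a positive $C^2$ function $t\mapsto h_t$ such that $\dot h_t/h_t\to-\alpha$ and $\ddot h_t/h_t=O(1)$, where $0<\alpha<1/(d+2p)$.

**Remarks.**

1) If $\kappa=0$, (A3) holds with $p=2$. By Łojasiewicz's inequality, it holds with some $p$ whenever $f$ is analytic near $\theta$.

2) The bandwidth $h_n=n^{-\alpha}$ satisfies the hypotheses of the next three theorems when $1/(d+2q+2)\le\alpha<1/(d+2p)$.

**Theorem 2.1** (Closest approach, corank at most two). *Assume that $\kappa\le2$ and $nh_n^{d+2q+2}=O(1)$. Let $(\psi_n)$ be positive and nonincreasing. Then*
$$\mathbb P\big(|\theta_n-\theta|\le r_n\psi_n\ \text{infinitely often}\big)$$
*equals $0$ or $1$ according as the series in the following table converges or diverges.*

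| $d$ | $\kappa$ | $r_n$ | series |
|---|---|---|---|
| $1$ | $0$ | $(nh_n)^{-3/2}$ | $\sum\psi_n/n$ |
| $1$ | $1$ | $h_n/n$ | $\sum\psi_n/n$ |
| $2$ | $0$ | $(nh_n^3)^{-1}$ | $\sum\psi_n^2/n$ |
| $2$ | $1$ | $(nh_n^2)^{-3/4}$ | $\sum\psi_n^2/n$ |
| $2$ | $2$ | $n^{-1/2}$ | $\sum\psi_n^2/n$ |
| $\ge3$ | $0$ or $1$ | $\sigma_n$ | $\sum\psi_n^{d-2}/n$ |
| $\ge3$ | $2$ | $\sigma_n$ | $\sum\psi_n^{d-2}/(n\ln n)$ |

Thus, for $d\ge3$, one flat direction leaves the Dvoretzky–Erdős test unchanged, and a second one changes it by a logarithm. A third one changes the power of $n$.

**Theorem 2.2** (Corank at least three). *Assume that $\kappa\ge3$ and $nh_n^{d+2q+2}=O(1)$. Almost surely, for all large $n$,*
$$|\theta_n-\theta|\ge\sigma_n^{1/3}/\ln n .$$

We do not give an integral test in this case. The exponent $1/3$ is sharp, since (11) below gives $|\theta_n-\theta|=O\big((\sigma_n\sqrt{\ln n})^{1/3}\big)$ when $p=4$.

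For a nondegenerate mode, the target may move and the bias may be larger.

**Theorem 2.3** (Moving targets). *Assume that $\kappa=0$ and $nh_n^{d+2q+2}=O(\ln_2n)$. Let $a_t$ be a $C^2$ curve with $|a_t-\theta|+|\dot a_t|+|\ddot a_t|=O(\sigma_t\Lambda_t)$, and set*
$$b_n=\sigma_n^{-1}\,\mathbb E\nabla f_n(a_n),\qquad \pi_n=\exp\big(-\tfrac12b_n^t\Gamma^{-1}b_n\big).$$
*Let $\varepsilon_n>0$ satisfy $\varepsilon_{n'}\asymp\varepsilon_n$ for $n\le n'\le2n$, together with the bound below, and define $\mathcal C_n$ as follows:*
$$\begin{array}{lll}
d=1:&\varepsilon_n=O(n^{-1}\Lambda_n^{-1}),&\mathcal C_n=n\varepsilon_n;\\
d=2:&\varepsilon_n=O(\Lambda_n^{-2}),&\mathcal C_n=\big[\ln(1/\varepsilon_n)+(nh_n^2\varepsilon_n^2)^{-1}\big]^{-1};\\
d\ge3:&\varepsilon_n=O(\Lambda_n^{-1}),&\mathcal C_n=\varepsilon_n^{d-2}.
\end{array}$$
*Then $\mathbb P(|\theta_n-a_n|\le\sigma_n\varepsilon_n\ \text{infinitely often})$ equals $0$ or $1$ according as $\sum\pi_n\mathcal C_n/n$ converges or diverges.*

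**Corollary 2.4** (Points of the limit ellipsoid). *Assume that $\kappa=0$ and $nh_n^{d+2q+2}\ln_2n=O(1)$.*

*i) Let $\|\nu\|_*<1$ and $0<\beta<1$. Let $\varepsilon_n$ be $n^{-1}(\ln n)^{-\beta}$, $\exp(-(\ln n)^\beta)$ or $(\ln n)^{-\beta/(d-2)}$ according as $d=1$, $d=2$ or $d\ge3$. The event $\{|Y_n-\nu|\le\varepsilon_n/\Lambda_n\text{ infinitely often}\}$ has probability one if $\beta\le1-\|\nu\|_*^2$, and zero otherwise.*

*ii) If $\|\nu\|_*=1$, then*
$$\liminf_{n\to\infty}\frac{\ln_2n}{\ln_3n}\,\|Y_n-\nu\|_*=\frac{\max(d-4,0)}4\quad a.s.$$

**Remark.** Theorem 2.3 with $a_t=\theta$ covers the bandwidth $h_n=(\ln_2n/n)^{1/(d+2q+2)}$, which optimizes the almost sure rate in [9]. If the leading bias term is nonzero, then $\pi_n=(\ln n)^{-\gamma+o(1)}$ for some $\gamma>0$. For $d=2$ it follows that $|\theta_n-\theta|\ge\sigma_nn^{-o(1)}$ almost surely. The factor $\ln_2n$ in the bandwidth therefore removes the whole polynomial gain of Theorem 2.1.

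Finally, the smooth variation required in (A4) cannot be replaced by a condition on the size of $h_n$.

**Proposition 2.5.** *Let $d=1$, $\kappa=0$ and $h_n=n^{-\alpha}$ with $1/(2q+3)\le\alpha<1/5$. Let $\tilde\theta_n$ be the estimator with bandwidth $\tilde h_n=\lfloor\sqrt n\rfloor^{-2\alpha}\sim h_n$. Almost surely, for all large $n$,*
$$|\tilde\theta_n-\theta|\ge\frac{(nh_n)^{-3/2}}{h_n\ln^2n}.$$

## 3. Proofs

We first decide which small sets the normalized gradient of $f_n$ visits infinitely often. The argument follows the classical pattern of Wiener's test [8]: a hitting probability is compared with the expected number of visits divided by the expected number of returns. In Section 3.4 we pass from the gradient to the mode.

### 3.1. Notation and local estimates

The matrix $\Gamma$ is positive definite ([9], Prop. 2.3). A linear change of variables in the observations and in the kernel preserves the assumptions and $\|\cdot\|_*$, and alters distances by bounded factors, which will not matter. We may therefore assume $\Gamma=I$. Let $\varphi$ be the standard normal density on $\mathbb R^d$.

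We treat two cases together.

- **Case I** (Theorems 2.1 and 2.2): $a_t=\theta$ and $\lambda_t=1$.
- **Case II** (Theorem 2.3): $\kappa=0$ and $\lambda_t=\Lambda_t$.

In both, $h_t^q=O(\sigma_t\lambda_t)$. Put
$$m_t=th_t^d,\qquad\omega_t=\sigma_t/h_t,\qquad N=2^k,\qquad I_k=\{N,\dots,2N-1\}.$$
The symbols $h,m,\sigma,\omega,\lambda$ without subscript are evaluated at $N$. These functions vary by bounded factors on $[N/2,4N]$, which is the range of $t$ below. Each of $h$, $1/m$ and $\omega$ tends to zero polynomially in $N$. The index $k$ is always large, and $c,C$ denote positive constants. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$.

We use two published inequalities.

**(P)** (Pinelis [12], Th. 3.4.) If $\xi_i$ are independent centered vectors in a separable Hilbert space, with $\|\xi_i\|\le a$ and $\sum\mathbb E\|\xi_i\|^2\le s^2$, then
$$\mathbb P\Big(\max_n\Big\|\sum_{i\le n}\xi_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2s^2+2ax/3}\Big).$$

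**(B)** (Bentkus [2].) If $\xi_1,\dots,\xi_j$ are i.i.d. centered vectors in $\mathbb R^r$ with identity covariance, the law of $j^{-1/2}\sum\xi_i$ differs from the standard normal law by at most $C_r\mathbb E|\xi_1|^3/\sqrt j$ on every convex set.

Define
$$\zeta_t(x)=m_t^{-1/2}\nabla K\Big(\frac{a_t-x}{h_t}\Big),\qquad\chi_t(x)=m_t^{-1/2}D^2K\Big(\frac{a_t-x}{h_t}\Big),$$
$$Z(n,t)=\sum_{i\le n}\zeta_t(X_i),\quad V(n,t)=\sum_{i\le n}\dot\zeta_t(X_i),\quad Q(n,t)=\sum_{i\le n}\big(\chi_t(X_i)-\mathbb E\chi_t(X_i)\big).$$
Write $Z_n,V_n,Q_n$ for their values at $t=n$. Then $\nabla f_n(a_n)=\sigma_nZ_n$, and the centered part of $D^2f_n(a_n)$ is $\omega_nQ_n$. The vector $V$ is the velocity of $Z$ when $t$ moves and the sample is held fixed.

Since $\sigma\lambda=o(h)$, there is a ball $W$ with centre $\theta$ and radius $Ch$ such that
$$|\zeta_t|+|\dot\zeta_t|+|\ddot\zeta_t|+|\chi_t|+|\dot\chi_t|\le Cm^{-1/2}\mathbf 1_W,\qquad\mathbb P(X_1\in W)\asymp h^d.\tag{1}$$
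Integration by parts gives
$$b_t:=t\,\mathbb E\zeta_t(X_1)=\sigma_t^{-1}\int K(u)\nabla f(a_t-h_tu)\,du.$$
By Taylor's formula and (A1), this integral is $\nabla f(a_t)+O(h^q)$, and its dot derivative is $O(|\dot a_t|+h^q)$. Hence
$$|b_t|+|\dot b_t|\le C\lambda,\qquad|\mathbb E\zeta_t(X_1)|+|\mathbb E\dot\zeta_t(X_1)|\le C\lambda/N,\qquad t\operatorname{Cov}\zeta_t(X_1)=I+O(h).\tag{2}$$
In particular, $\pi_n=e^{-|b_n|^2/2}\ge e^{-C\lambda^2}\ge k^{-C}$, and $\pi_{n'}\asymp\pi_n$ when $|n'-n|\le2N/\lambda^2$. Set $\bar\pi_k=N^{-1}\sum_{n\in I_k}\pi_n$. In Case I, $\pi_n\asymp1$.

For a given $k$, let
$$M_n=1+\sup_t\big(|V(n,t)|+|Q(n,t)|\big),\qquad M^*=\max_{n\le4N}M_n .$$
Apply (P) in the Sobolev space $H^1$ of functions of $\ln t$. Its norm dominates the supremum norm up to a constant, because $\ln t$ ranges over an interval of fixed length. By (1) and (2),
$$\mathbb P(M^*\ge l)\le Ce^{-cl^2}\qquad(C\lambda\le l\le k).\tag{3}$$
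The same bound holds if the sums are restricted to a fixed set of indices. Note that $\mathbb P(M^*\ge k)$ is negligible.

Finally, let $F=\ker H$ and $S=F^\perp$ be the flat and steep subspaces, and write $z=z_S+z_F$.

**Lemma 3.1.** *Let $T$ be the sum of $j\le4N$ independent copies of $\zeta_t(X_1)$, and let $\mu=jh^d$. The law of $(T-\mathbb ET)/\sqrt{j/t}$ is the sum of a positive measure of mass at most $Ce^{-c\mu}$ and a measure with density $\tilde\varphi\ge0$. The function $\tilde\varphi$ and its marginals on $S$ and $F$ are bounded by $C$, and*
$$\sup|\tilde\varphi-\varphi|\le C(\mu^{-1/2}+h)^{1/(d+1)}.$$

*Proof.* We use the standard device of splitting off a uniform component. For small $z$, the maximum of $K(u)-z\cdot u$ over a large fixed ball is interior. So the range of $\nabla K$ contains a neighbourhood of $0$, and by Sard's theorem $D^2K$ is invertible somewhere. By the inverse function theorem, the law of $\nabla K((a_t-X_1)/h_t)$ dominates $c_0h^d$ times the uniform law on a fixed cube. We choose the edges of this cube parallel to an orthonormal basis adapted to $S\oplus F$.

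Thus $\sqrt{m_t}\,T$ is distributed as the sum of $L$ independent uniform vectors and a remainder which is independent of them given $L$. Here $L$ is binomial with parameters $j$ and $c_0h^d$. Let $\tilde\varphi$ be the contribution of the event $\{L\ge\max(3,c_0\mu/2)\}$, whose complement has probability at most $Ce^{-c\mu}$.

By Fourier inversion, the density of a sum of $L\ge3$ uniform real variables is $O(L^{-1/2})$, and its derivative is $O(L^{-1})$. As $m_tj/t\asymp\mu$, this gives the asserted bounds on $\tilde\varphi$ and its marginals, and shows that $\tilde\varphi$ is $C$-Lipschitz. Averaging over a ball of radius $\rho$ and using (B), (1) and (2), we get
$$|\tilde\varphi-\varphi|\le C\rho+C\rho^{-d}(\mu^{-1/2}+h).$$
It remains to optimize in $\rho$. □

A *box* is a set $B=\{|z_S|\le\rho_S,\ |z_F|\le\rho_F\}$ with radii in $(0,\infty]$. The radius of a zero-dimensional factor is ignored. Put
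$$g(s)=\Big(1\wedge\frac{\rho_S}{\sqrt s}\Big)^{d-\kappa}\Big(1\wedge\frac{\rho_F}{\sqrt s}\Big)^{\kappa},\qquad v=g(1).$$
For boxes of bounded diameter, $v$ is comparable to the volume. Lemma 3.1 gives, for $l\ge1$,
$$\sup_z\mathbb P(T\in z+lB)\le Cl^dg(j/N)+Ce^{-cjh^d}.\tag{4}$$

Call $B$ *admissible* if $v\ge N^{-2}$ when $d=1$, and if its radii are at least $m^{-4/5}$ when $d\ge2$. All boxes below are admissible. Then $v\ge N^{-d-1}$, so the right side of (4) is at most $Cl^dv$ when $j\ge N/2$. For boxes of bounded diameter and $N\le n\le4N$, Lemma 3.1 also gives
$$\mathbb P(Z_n\in B)\asymp\int_B\varphi(z-b_n)\,dz,\tag{5}$$
because the integrand is at least $k^{-C}$.

For $0<u\le1$, define
$$\mathcal R(u)=\begin{cases}1/N&(d=1),\\[2pt] 1/m+\int_0^ug(s)\,ds&(d\ge2),\end{cases}\qquad\mathcal R=\mathcal R(1),\qquad\operatorname{cap}B=v/\mathcal R .$$
Since $g$ is nonincreasing, $\mathcal R(uu')\ge u\mathcal R(u')$ for $u,u'\in(0,1]$.

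### 3.2. Upper bounds for hitting probabilities

Let $\mathcal F_n$ be the $\sigma$-field generated by $X_1,\dots,X_n$, and let $B^+=(1+1/k)B$. The next lemma replaces the Markov property.

**Lemma 3.2.** *Let $\lambda\le l\le k$. Let $\tau$ be a stopping time with values in $I_k\cup\{\infty\}$, such that $Z_\tau\in B$ and $M_\tau\le l$ when $\tau<\infty$. Then, on $\{\tau<\infty\}$,*
$$\sum_{0\le j\le N/l^2}\mathbb P(Z_{\tau+j}\in B^+\mid\mathcal F_\tau)\ge cN\mathcal R(l^{-2}).$$

*Proof.* For $d=1$ the term $j=0$ suffices. Let $d\ge2$. On $\{\tau=n\}$ we have $Z_{n+j}=Z(n,n+j)+T$, where $T$ is independent of $\mathcal F_n$ and
$$|Z(n,n+j)-Z_n|\le lj/N,\qquad|\mathbb ET|\le Clj/N.$$

If $j\le h^{-d}$, then $T=0$ with probability at least $c$, while $lj/N\le k/m\le m^{-4/5}/k$. So the sum is at least $ch^{-d}=cN/m$.

Now let $\mu_0h^{-d}\le j\le N/l^2$, where $\mu_0$ is a large constant. Then $lj/N\le\sqrt{j/N}$. By Lemma 3.1, the conditional law of $Z_{n+j}$ dominates $c(j/N)^{-d/2}$ times Lebesgue measure on the ball of centre $Z_n$ and radius $\sqrt{j/N}$. This ball meets $B$ in volume at least $c(j/N)^{d/2}g(j/N)$. The $j$-th term is therefore at least $cg(j/N)$, and the sum is at least
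$$c\Big(N\int_0^{l^{-2}}g(s)\,ds-CN/m\Big).$$
The two lower bounds together prove the lemma. □

**Proposition 3.3.** *In Case I,*
$$\mathbb P(\exists n\in I_k:\ Z_n\in M_nB)\le C\operatorname{cap}B.\tag{6}$$
*In Case II, if $B$ is a ball of radius at most $1$,*
$$\mathbb P(\exists n\in I_k:\ Z_n\in B)\le\frac{Cv}{N\mathcal R(\lambda^{-2})}\sum_{N\le n\le(2+\lambda^{-2})N}\ \sup_{z\in B^+}\varphi(z-b_n).\tag{7}$$

*Proof.* We first show that, for $N\le n\le3N$ and $C\lambda\le l\le k$,
$$\mathbb P(Z_n\in2lB,\ M^*\ge l-1)\le Cl^dv\,e^{-cl^2}.\tag{8}$$
Split the indices into $\{i\le N/2\}$ and $\{i>N/2\}$. If $M^*\ge l-1$, the analogue of $M^*$ for one of the two groups is at least $(l-1)/2$. Bound this event by (3), condition on that group, and apply (4) to the other, which contributes at least $N/2$ terms to $Z_n$. This proves (8). In Case I, (4) extends (8) to all $2\le l\le k$.

*Case I.* For an integer $l\in[2,k]$, let $\tau_l$ be the first $n\in I_k$ with $Z_n\in lB$ and $l-1\le M_n\le l$. Enlarging a box increases $\mathcal R$, so Lemma 3.2 applied to $lB$ gives
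$$cNl^{-2}\mathcal R\ \mathbb P(\tau_l<\infty)\le\sum_{n=N}^{3N}\mathbb P(Z_n\in2lB,\ M^*\ge l-1).$$
Thus $\mathbb P(\tau_l<\infty)\le Cl^{d+2}e^{-cl^2}\operatorname{cap}B$. Summing over $l$ and adding the negligible $\mathbb P(M^*\ge k)$ gives (6).

*Case II.* Let $l_0=\lceil A\lambda\rceil$. By the same argument, a visit with $M_n>l_0$ has probability at most $Ce^{-cl_0^2}\operatorname{cap}B$. For a large constant $A$, this is at most $C\bar\pi_k\operatorname{cap}B$, which is bounded by the right side of (7). For the first visit with $M_n\le l_0$, apply Lemma 3.2, then (5) to $B^+$, and use $\mathcal R(l_0^{-2})\ge c\mathcal R(\lambda^{-2})$. □

### 3.3. A criterion for infinitely many visits

Suppose that a box $B_k$ is given for each $k$ in some set of integers. For $n\in I_k$, let $A_n$ be the event that $Z_n\in B_k$ and that, in addition,
$$|Q_n+3I|\le2\ \text{ if }\kappa\ge1,\qquad\qquad|V_n|\ge1\ \text{ if }d=1.$$
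The first extra condition makes the noise supply the curvature that $f$ lacks. The second makes $Z$ cross the box quickly.

**Proposition 3.4.** *Assume that $\operatorname{diam}B_k=O(1/\lambda)$ and $\operatorname{cap}B_k=O(1/\ln(1+\lambda))$. If $\sum_k\bar\pi_k\operatorname{cap}B_k=\infty$, then almost surely infinitely many $A_n$ occur.*

*Proof.* We write $B=B_k$.

**Step 1: $\mathbb P(A_n)\asymp v\pi_n$.** The upper bound follows from (5). For the lower bound, form the vector consisting of $\zeta_n$, the upper triangular entries of $\chi_n$ if $\kappa\ge1$, and $\dot\zeta_n$ if $d=1$. Evaluate it at $X_1$. Its covariance matrix, multiplied by $n$, converges to $f(\theta)$ times the Gram matrix of the corresponding functions among
$$\partial_iK,\qquad\partial_{ij}K\ \ (i\le j),\qquad\alpha uK''(u)-\tfrac{1-\alpha}2K'(u).$$

These functions are linearly independent. For the first two families, take Fourier transforms and use $\hat K(0)=1$. When $d=1$, a nontrivial relation would read $(c_1+c_2u)K''+c_3K'=0$. If $c_1=c_2=0$, it gives $K'\equiv0$. Otherwise it is a first order linear equation for $K'$ with at most one singular point, and $K'$ vanishes near $\pm\infty$, so again $K'\equiv0$. This is impossible.

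Let $j=\lfloor n/k^2\rfloor$. Split $(Z_n,Q_n,V_n)$ into the contribution $(Z',Q',V')$ of the first $n-j$ observations and the contribution $(Z'',Q'',V'')$ of the last $j$. Let $\mathcal E$ be the event that $|Q'+3I|\le1$ if $\kappa\ge1$, and $|V'|\ge2$ if $d=1$. We claim that
$$\mathbb P(|Z'-z|\le1/k,\ \mathcal E)\ge ck^{-d}\pi_n\qquad(z\in B).$$
By (B), at a cost of $O(m^{-1/2})$, we may replace the vector by a Gaussian one with the same mean and covariance. The density of $Z'$ within distance $1/k$ of $B$ is then of order $\pi_n$. Given such a value of $Z'$, the other coordinates have a covariance matrix bounded above and below. In Case I their conditional mean is bounded, so $\mathcal E$ has conditional probability at least $c$. In Case II only the condition $|V'|\ge2$ can be present, and it has probability at least $c$ whatever the mean. This proves the claim.

By Lemma 3.1, the law of $Z''$ dominates $ck^d$ times Lebesgue measure on $\{|z|\le1/k\}$. Integrating the claim over $z\in B$ gives $\mathbb P(Z_n\in B,\ \mathcal E)\ge cv\pi_n$. Finally, (P) and (2) give $\mathbb P(|Q''|+|V''|>1)\le Ce^{-ck^2}$, which is negligible.

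**Step 2: visits within one block.** Let $\mathcal N_k=\sum_{n\in I_k}\mathbf 1_{A_n}$. We show that
$$\mathbb E\mathcal N_k^2\le CN\mathcal R\ \mathbb E\mathcal N_k.\tag{9}$$
For $d\ge2$, this follows from (4), which gives $\sum_{j=0}^N\mathbb P(Z_{n+j}\in B\mid\mathcal F_n)\le CN\mathcal R$.

Let $d=1$. Then $N\mathcal R=1$ and $B=[-v,v]$ with $Nv\le C$. Fix $n\in I_k$ and put $J=\lceil k^2/h\rceil$. By (4), the conditional expected number of visits at times $n+j$ with $J<j\le N$ is at most
$$C\sum_{j\le N}\big(v\sqrt{N/j}+e^{-ck^2}\big)\le C.$$

Choose a nontrivial compact interval $\Delta$ on which $K''$ does not vanish. Call $i>n$ *regular* if $(a_n-X_i)/h_n\in\Delta$. This has probability of order $h$. Given that $i$ is regular, $\zeta_{n+j}(X_i)$ has a density bounded by $C\sqrt m$ for every $j\le J$. Condition on the first regular index and on all the other observations. We find that the expected number of visits from this index up to time $n+J$ is at most
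$$CJ\sqrt m\,v\le Ck^2/\sqrt m.$$

It remains to count the visits in $[n,n+J]$ that precede the first regular index. By binomial tail bounds, outside an event of negligible probability, $W$ contains at most $Cm$ of the first $4N$ observations, and at most $k^3$ of any $J$ consecutive ones among them. Then (1) gives
$$|V(n',t)-V_n|\le Cm^{-1/2}(k^3+mJ/N)\le\tfrac12\qquad(n',t\in[n,n+J]).$$
Hence on $A_n$, whenever $n<i\le n+J$ and $X_i\notin W$, the increment
$$Z_i-Z_{i-1}=\int_{i-1}^iV(i-1,t)\,\frac{dt}t$$
has the sign of $V_n$ and modulus at least $1/(6N)$. So there are at most $1+12Nv\le C$ visits between two successive arrivals in $W$. The number of arrivals in $W$ after time $n$ and before the first regular index is independent of $\mathcal F_n$ and has bounded mean. The exceptional event contributes a negligible amount to $\mathbb E\mathcal N_k^2$, and (9) follows.

**Step 3: visits in different blocks.** Keep only the $k$ of one parity, chosen so that the series still diverges. Let $n\in I_k$ and $n'\in I_{k'}$ with $k'\ge k+2$. Primes now refer to the block $k'$. By (4),
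$$\mathbb P(A_{n'}\mid\mathcal F_n)\le Cv'.\tag{10}$$
In Case I this gives $\mathbb P(A_n\cap A_{n'})\le C\,\mathbb P(A_n)\mathbb P(A_{n'})$.

The same inequality holds in Case II when $N'\ge N\lambda'^6$. To see this, let $R=Z(n,n')-\mathbb EZ(n,n')$. On $\{|R|\le1/\lambda'\}$, Lemma 3.1 improves the bound in (10) to $Cv'\pi_{n'}$. Otherwise, one of the two halves of $X_1,\dots,X_n$ contributes more than $1/(2\lambda')$ in norm to $R$. By (P), this has probability at most $Ce^{-c\lambda'^4}$. Condition on that half, apply (4) to the other half, and then use (10). We obtain
$$\mathbb P(A_n\cap A_{n'},\ |R|>1/\lambda')\le Cvv'e^{-c\lambda'^4}\le Cvv'\pi_n\pi_{n'},$$
as required.

**Step 4: conclusion.** Let $\Xi_k=\mathcal N_k/(N\mathcal R)$. By Steps 1 and 2,
$$\mathbb E\Xi_k\asymp\bar\pi_k\operatorname{cap}B_k,\qquad\mathbb E\Xi_k^2\le C\,\mathbb E\Xi_k.$$
By Step 3, $\mathbb E\Xi_k\Xi_{k'}\le C\,\mathbb E\Xi_k\,\mathbb E\Xi_{k'}$ for all $k'>k$, except for $O(\ln\lambda)$ values of $k'$ in Case II. For these, (10) gives $\mathbb E\Xi_k\Xi_{k'}\le C\operatorname{cap}B_{k'}\,\mathbb E\Xi_k$, so together they contribute at most $C\,\mathbb E\Xi_k$.

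The partial sums $\Sigma$ of $\sum\Xi_k$ therefore satisfy $\mathbb E\Sigma^2\le C(\mathbb E\Sigma)^2+C\,\mathbb E\Sigma$ and $\mathbb E\Sigma\to\infty$. By the Paley–Zygmund inequality, infinitely many $A_n$ occur with positive probability. Each $A_n$ is symmetric in $X_1,\dots,X_n$, so this probability is one by the Hewitt–Savage law. □

### 3.4. From the gradient to the mode

By Devroye and Wagner [5], $\sup|f_n-f|\to0$ a.s. when $f$ is uniformly continuous, the kernel is a continuous compactly supported density, $h_n\to0$ and $nh_n^d/\ln n\to\infty$. Applying this to the normalized positive and negative parts of $K$ shows that $\theta_n\to\theta$ a.s.

Put
$$e_n(x)=(f_n-f)(\theta+x),\qquad\Phi(x)=f(\theta)-f(\theta+x),\qquad\xi=\theta_n-\theta.$$
Thus $\xi$ maximizes $e_n-\Phi$. On a small fixed ball about $0$, Taylor's formula gives $\mathbb E\nabla e_n=O(h_n^q)$ and $\mathbb ED^2e_n=o(h_n^{q-1})$ uniformly. The centered parts of $\nabla e_n$ and $D^2e_n$ are a.s. uniformly $O(\sigma_n\sqrt{\ln n})$ and $O(\omega_n\sqrt{\ln n})$. This follows from (P) on a grid of polynomial size, since their Lipschitz constants are polynomial in $n$.

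In Case I, the inequalities $c|\xi|^p\le\Phi(\xi)\le e_n(\xi)-e_n(0)$ now give
$$|\xi|^{p-1}=O(\sigma_n\sqrt{\ln n})\quad a.s.\tag{11}$$
If $\kappa=0$, then in either case an expansion of $\nabla f_n$ between $a_n$ and $\theta_n$ gives, as in Section 3.2 of [9],
$$\theta_n-a_n=\sigma_n\big(H^{-1}+o(1)\big)Z_n\quad a.s.\tag{12}$$
The error in (12) is multiplicative, so the formula remains useful for very small $Z_n$. The next lemma takes its place when $H$ is singular. Let
$$D_n(\varepsilon)=\{|z_S|\le\varepsilon,\ |z_F|\le\omega_n\varepsilon\}.$$

**Lemma 3.5.** *In Case I with $\kappa\ge1$, there are $C,\eta>0$ such that, almost surely, for all large $n$ and all $\varepsilon\in(0,1]$:*

*i) if $|\xi|\le\sigma_n\varepsilon$, then $Z_n\in C(1+|Q_n|)D_n(\varepsilon)$;*

*ii) if $Z_n\in D_n(\varepsilon)$ and $|Q_n+3I|\le2$, then $|\xi|\le C\sigma_n\varepsilon$;*

*iii) $\sigma_n|(Z_n)_F|\le C|\xi|^3+\sigma_nn^{-\eta}$.*

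*Proof.* In this proof $h,\sigma,\omega$ are evaluated at $n$. By (11) and $\alpha<1/(d+2p)$, there is $\eta>0$ such that eventually $|\xi|\le hn^{-2\eta}$.

For $|x|\le hn^{-\eta}$, the centered part of $\omega^{-1}(D^2e_n(x)-D^2e_n(0))$ is a sum of independent terms of size $O(n^{-\eta}m_n^{-1/2})$ and total variance $O(n^{-2\eta})$. The grid argument, together with $h^{q-1}=O(\omega)$, gives
$$\sup_{|x|\le hn^{-\eta}}|D^2e_n(x)-\omega Q_n|=o(\omega)\quad a.s.\tag{13}$$
Since $\nabla e_n(0)=\sigma Z_n$, the first order condition at $\xi$ reads
$$\nabla\Phi(\xi)=\nabla e_n(\xi)=\sigma Z_n+O\big(\omega(1+|Q_n|)|\xi|\big).\tag{14}$$

i) Insert $\nabla\Phi(\xi)=H\xi+O(|\xi|^2)$ in (14), use $|\xi|\le\sigma\le\omega$, and project on $S$ and $F$.

ii) The implicit function theorem gives a map $U$ from a neighbourhood of $0$ in $F$ to $S$, with $(\nabla\Phi)_S(y+U(y))=0$ and $U(y)=O(|y|^2)$. Write $\xi=\bar y+w$, where $y=\xi_F$, $\bar y=y+U(y)$ and $w\in S$. Then
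$$\Phi(\xi)=\Phi(\bar y)+\int_0^1(1-s)\,w^tD^2\Phi(\bar y+sw)\,w\,ds .$$
Since $\Phi(\bar y)\ge0$ and $D^2\Phi$ is Lipschitz near $0$,
$$\Phi(\xi)\ge c|w|^2\qquad\text{and}\qquad\Phi(\xi)\ge\Phi(w)-C|y||w|^2.$$
By (13), $-6\omega I\le D^2e_n\le-\frac\omega2I$ on a ball containing $0$, $w$ and $\xi$.

Comparing the values of $e_n-\Phi$ at $\xi$ and at $0$, and using $\sigma=o(\omega)$, we get
$$c|w|^2\le\sigma\varepsilon(|w|+C|y|^2)+\sigma\omega\varepsilon|y|-\tfrac\omega4|y|^2\le\sigma\varepsilon|w|+2\omega\sigma^2\varepsilon^2.$$
Hence $|w|\le C\sigma\varepsilon$. Comparing next the values at $\xi$ and at $w$,
$$-C|y||w|^2\le e_n(\xi)-e_n(w)\le C\sigma\varepsilon|y|^2+\sigma\omega\varepsilon|y|+C\omega|w||y|-\tfrac\omega4|y|^2.$$
It follows that $|y|\le C(\sigma\varepsilon+|w|+|w|^2/\omega)\le C\sigma\varepsilon$.

iii) As $\Phi\ge0$, its cubic Taylor term vanishes on $F$. This forces $p>3$. The bandwidth conditions imply $q+1>p$, so $\Phi$ is of class $C^4$ near $0$. Consequently
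$$|(\nabla\Phi)_F(\xi)|\le C\big(|\xi_S||\xi|+|\xi|^3\big).$$
Also $H\xi+O(|\xi|^2)=\nabla e_n(\xi)$ gives $|\xi_S|\le C(\sigma\sqrt{\ln n}+|\xi|^2)$. Now project (14) on $F$, and use $|Q_n|=O(\sqrt{\ln n})$ and $|\xi|\le hn^{-2\eta}$. □

### 3.5. Closest approach to the mode

*Proof of Theorem 2.1.* Let $\bar\psi_k=k^{-1/2}$ if $d=2$, and $\bar\psi_k=1$ otherwise. For $k^{-2}\le\psi\le\bar\psi_k$, consider the box $B=D_N(\psi r_N/\sigma)$. We check that it is admissible and compute its capacity.

- If $d=1$, then $r_N/\sigma=\omega^{-\kappa}/N$. So $v=\psi/N$ and $\operatorname{cap}B=\psi$.
- If $d=2$, then $r_N/\sigma=\omega^{-\kappa/2}m^{-1/2}$. As $m^{-1/2}\le\omega\le1$, the radii lie between $\psi m^{-3/4}$ and $m^{-1/4}$, and $v=\psi^2/m$. The bound $g(s)\le1\wedge(v/s)$ gives $\int_0^1g\le Ckv\le C/m$. So $\operatorname{cap}B\asymp\psi^2$.
- If $d\ge3$, the radii are $\psi$ and $\omega\psi$, and $v=\psi^d\omega^\kappa$. Split $\int_0^1g$ at $\omega^2\psi^2$ and $\psi^2$. The integral is of order $\psi^2$, $\omega\psi^2$ or $\omega^2\psi^2\ln(1/\omega)$ according as $\kappa=0$, $1$ or $2$. It dominates $1/m=\omega^2h^4$. So $\operatorname{cap}B\asymp\psi^{d-2}$ if $\kappa\le1$, and $\operatorname{cap}B\asymp\psi^{d-2}/k$ if $\kappa=2$.

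By Cauchy condensation, the series of the theorem converges exactly when these expressions, evaluated at $\psi=\psi_{2^k}$, are summable in $k$. They are always summable at $\psi=k^{-2}$.

Suppose that the series converges. Then $\psi_{2^k}=o(\bar\psi_k)$ by monotonicity. Take $\psi=\max(A\psi_{2^k},k^{-2})$, with $A$ a large constant. By (6) and the Borel–Cantelli lemma, $Z_n\notin M_nB$ for all $n\in I_k$ and all large $k$. Lemma 3.5 i), or (12) if $\kappa=0$, gives $|\theta_n-\theta|>r_n\psi_n$ eventually.

Suppose that the series diverges. Take $\psi=A^{-1}\min(\psi_{2^{k+1}},\bar\psi_k)$, and discard the $k$ for which this is less than $k^{-2}$. The capacities still have an infinite sum. For $d=2$, this uses the fact that $\sum\min(x_k,1/k)=\infty$ whenever $(x_k)$ is nonincreasing and $\sum x_k=\infty$. Proposition 3.4 applies. For $A$ large, Lemma 3.5 ii), or (12) if $\kappa=0$, gives $|\theta_n-\theta|\le r_n\psi_n$ infinitely often. □

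*Proof of Theorem 2.2.* Take $\rho_S=\infty$ and $\rho_F=k^{-2}$. Then $v=k^{-2\kappa}$ and $\mathcal R\ge k^{-4}$, so $\operatorname{cap}B\le k^{-2}$. By (6), almost surely $|(Z_n)_F|>k^{-2}$ for all $n\in I_k$ and all large $k$. Lemma 3.5 iii) gives $|\theta_n-\theta|\ge c\sigma_n^{1/3}(\ln n)^{-2/3}$. □

*Proof of Proposition 2.5.* Let $t(n)=\lfloor\sqrt n\rfloor^2$. The proof of (12) gives
$$\tilde\theta_n-\theta=\sigma_n\big(H^{-1}+o(1)\big)Z(n,t(n))\quad a.s.$$
Within $I_k$, the value of $Z(n,t(n))$ changes only when $n$ is a square or $X_n\in W$. Its first entrance into $[-\varepsilon,\varepsilon]$ occurs at such a time or at time $N$. Take $\varepsilon=A/(mk^2)$. Conditioning on $X_n$ and using (4), we bound the probability of an entrance by
$$C(\sqrt N+Nh)\varepsilon\le CA/k^2.$$
The Borel–Cantelli lemma, with $A$ large, concludes the proof. □

### 3.6. Approach to the points of the limit ellipsoid

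*Proof of Theorem 2.3.* Let $B_k$ be the ball of radius $\varepsilon=A\varepsilon_N$. By (12), it suffices to show that, for every constant $A>0$, the series decides whether $Z_n\in B_k$ for infinitely many pairs $(k,n)$ with $n\in I_k$. The series has the same nature as $\sum\bar\pi_k\mathcal C_{2^k}$.

Consider the threshold radius $k^{-2}/N$, $k^{-2}/\sqrt m$ or $k^{-2}$, according as $d=1$, $d=2$ or $d\ge3$. Radii at or below it contribute $O(k^{-2})$ to the last series. We raise them to the threshold when the series converges, and discard their blocks when it diverges. All the balls are then admissible.

For $\lambda^{-2}\le u\le1$, the assumed bounds on $\varepsilon_n$ give
$$\int_0^ug\asymp\varepsilon^2\ln(1/\varepsilon)\quad(d=2),\qquad\int_0^ug\asymp\varepsilon^2\quad(d\ge3).$$
So in every dimension $\mathcal R(\lambda^{-2})\asymp\mathcal R$, and $\operatorname{cap}B_k$ is of the order of $\mathcal C_N$ computed at the radius $\varepsilon$. It is $O(1/\ln\lambda)$.

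Since $\varepsilon\lambda=O(1)$, we have $\varphi(z-b_n)\asymp\pi_n$ on $B_k^+$. Recall also that $\pi_{n'}\asymp\pi_n$ for $|n'-n|\le2N/\lambda^2$. The right side of (7) is thus at most $C\bar\pi_k\operatorname{cap}B_k$. The Borel–Cantelli lemma settles the convergent case, and Proposition 3.4 the divergent one. □

*Proof of Corollary 2.4.* For $a_t=\theta+\sigma_t\Lambda_t\nu$, we have $b_n=-\Lambda_nH\nu+O(1/\Lambda_n)$. Hence $\pi_n\asymp(\ln n)^{-\|\nu\|_*^2}$. In i), $\mathcal C_n\asymp(\ln n)^{-\beta}$, and the assertion follows from Theorem 2.3.

For ii), let $\delta_t=\ln_3t/\ln_2t$. If $d\le4$, apply Theorem 2.3 with $\varepsilon_n$ equal to $n^{-1}\Lambda_n^{-1}$, $\Lambda_n^{-2}$ or $\Lambda_n^{-1}$, according to the dimension. The series diverges, so $\|Y_n-\nu\|_*=O(\Lambda_n^{-2})=o(\delta_n)$ along a subsequence.

Let $d\ge5$. By (12), $\|Y_n-\nu\|_*=(1+o(1))|Z_n|/\Lambda_n$. Apply (7) to the ball of radius $\varepsilon=\beta\lambda\delta_N$, where $\beta>0$. Here $\lambda\varepsilon=2\beta\ln_3N$, $\mathcal R(\lambda^{-2})\ge\lambda^{-2}$ and $|b_n|=\lambda+O(1/\lambda)$. The hitting probability is therefore at most
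$$C\varepsilon^d\lambda^2e^{-\lambda^2/2+\lambda\varepsilon}=k^{-1}(\ln k)^{2\beta+1-d/2+o(1)}.$$
This is summable when $\beta<(d-4)/4$, so the lower limit is at least $(d-4)/4$.

For the reverse inequality, take $\beta=(d-4)/4$, and apply Theorem 2.3 with
$$a_t=\theta+\sigma_t\Lambda_t(1-\beta\delta_t)\nu,\qquad\varepsilon_n=1/\Lambda_n.$$
Then $\pi_n\asymp(\ln_2n)^{2\beta}/\ln n$, so $\pi_n\mathcal C_n\asymp1/(\ln n\,\ln_2n)$ and the series diverges. Almost surely, $\|Y_n-\nu\|_*\le\beta\delta_n+O(\Lambda_n^{-2})$ infinitely often, which completes the proof. □
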